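# ON THE ADMISSIBILITY OF SOLUTIONS UNDER KERNEL DENSITY ESTIMATED PROBABILISTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision computed from a kernel density estimate (KDE) of a probabilistic constraint need not satisfy the original constraint. We ask when it does so without any added safety margin, for even kernels and constraints that are convex in the uncertain parameter. We prove three theorems. (1) Every probability measure with a continuous log-concave density is concave, and not only log-concave, along Minkowski averages of convex sets of sufficiently large measure. If the Hessian of its potential lies between $Q$ and $\kappa Q$, then measure above $1-c/\sqrt\kappa$ suffices in every dimension, and the order $1/\sqrt\kappa$ is optimal. (2) For these distributions, above a level that depends only on the distribution, the mean KDE probability never exceeds the true probability, for any number of constraints and any fixed bandwidth matrix. (3) At such levels, for tight families of constraints from a finite-dimensional function space and bandwidths with $Nh^4/\log\log N\to\infty$, almost surely every decision admitted by the KDE is truly admissible once the sample size $N$ is large. Examples show that the restrictions on the level and on the bandwidth are needed.

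**Keywords.** Chance constraints; Kernel density estimation; Safe approximation; Log-concave measures; Ehrhard's inequality.

**2020 Mathematics Subject Classification.** 90C15, 62G07, 52A40.

## 1. Introduction and Motivation

A probabilistic constraint requires a system $g(x,\xi)\le0$ to hold with probability at least $\alpha$. One way to evaluate it is to sample $g(x,\xi)$, form a kernel density estimator (KDE), and integrate the estimator over the negative orthant. This method has been used for flow networks [2], and Schuster [1] studies whether the resulting optimal solutions converge. Convergence leaves a practical question open: *does the computed decision satisfy the original constraint?*

Admissibility is usually obtained by changing the approximation. One can raise the probability level [3], replace the indicator function by a convex majorant [4], or shift the kernel [5]. The closest work is that of Peña-Ordieres, Luedtke and Wächter [6]. They observe numerically that smoothing with a symmetric kernel tends to be conservative. They also prove feasibility guarantees under a hypothesis on the bias, which can be enforced by shifting the constraint and raising the level. For one constraint, the leading bias term is negative where the density of $g(x,\xi)$ decreases; see [6, 7]. We look for a guarantee for the unmodified method that covers joint constraints and whose level depends on the distribution of $\xi$ alone.

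This is a question about concavity of measures. Prékopa's theorem [8] gives log-concavity, which does not determine the sign of the bias. For Gaussian measures, concavity above the level $1/2$ follows from Ehrhard's inequality [9]; see also [10] for the normal distribution function and [11] for Gaussian concavity exponents. Ivanisvili [12] showed that, among regular even measures on the line, only the Gaussian satisfies the functional Ehrhard inequality with its own distribution function. For non-Gaussian measures under pinching conditions, concavity exponents of order $1/d$ are known for symmetric sets in $\mathbb R^d$; see [13]. Results on eventual convexity, such as [14], concern level sets and not concavity of the probability itself. We need the exponent one without symmetry, and we prove it for convex sets of large measure. To our knowledge this is new, both for general continuous log-concave densities and in its dimension-free form.

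Section 2 introduces the model, Section 3 states the results, and Section 4 contains the proofs.

## 2. Mathematical Modelling

**2.1. The probabilistic constrained problem.** Let $\mathscr X$ be a subset of a Banach space $\mathscr V$, and let $f:\mathscr X\to\mathbb R$ and $g:\mathscr X\times\mathbb R^d\to\mathbb R^m$. Let $\xi$ have distribution $\mu$ on $\mathbb R^d$. Put

$$F_x(z):=\mathbb P\big(g(x,\xi)\le z\big),\qquad P(x):=F_x(0).$$

As in [1], we assume that $g(x,\xi)$ has a density. We use only the continuity of $F_x$. Throughout, **each $g_j(x,\cdot)$ is convex**. No regularity in $x$ is required. For $\alpha\in(0,1)$, the original problem is

$$\min f(x)\quad\text{s.t.}\quad x\in\mathscr A_\infty:=\{x\in\mathscr X\mid P(x)\ge\alpha\}.\tag{$\mathrm P_\infty$}$$

We also write $\mathscr A^\circ:=\{x\in\mathscr X\mid P(x)>\alpha\}$.

We use Prékopa's theorem [8] in the form that marginals of log-concave functions are log-concave. In particular, $F_x$ is log-concave whenever $\mu$ has a log-concave density.

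For $\kappa\ge1$, we call $\mu$ *$\kappa$-pinched* if it has a density $e^{-V}$ and there is a positive definite matrix $Q$ such that

$$V(y)-\tfrac12\langle Qy,y\rangle\qquad\text{and}\qquad\tfrac\kappa2\langle Qy,y\rangle-V(y)$$

are convex. Gaussian distributions have $\kappa=1$. A skew-normal distribution with shape vector $\lambda$ has $\kappa=1+|\lambda|^2$.

**2.2. The KDE approximation.** Let $y_1,y_2,\dots$ be independent copies of $\xi$. Let the kernel $K$ be an **even probability density** on $\mathbb R^m$, and let $H$ be a symmetric positive definite bandwidth matrix. Denote by $F_{N,x}$ the empirical distribution function of $g(x,y_1),\dots,g(x,y_N)$. The KDE probability of [1] is

$$P_N(x):=\int_{(-\infty,0]^m}\frac1{N\sqrt{\det H}}\sum_{i=1}^NK\big(H^{-1/2}(z-g(x,y_i))\big)\,dz=\int F_{N,x}(-H^{1/2}u)K(u)\,du,$$

and the approximated problem is

$$\min f(x)\quad\text{s.t.}\quad x\in\mathscr A_N:=\{x\in\mathscr X\mid P_N(x)\ge\alpha\}.\tag{$\mathrm P_N$}$$

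Since $K$ is even, the mean of $P_N(x)$ for deterministic $H$ is

$$\bar P_H(x):=\int\frac{F_x(H^{1/2}u)+F_x(-H^{1/2}u)}2\,K(u)\,du.\tag{2.1}$$

For every $H$, even one that depends on $x$ and on the sample,

$$|P_N(x)-\bar P_H(x)|\le\Delta_N:=\sup_{x\in\mathscr X,\ z\in\mathbb R^m}|F_{N,x}(z)-F_x(z)|.\tag{2.2}$$

## 3. Main Results

For convex sets $C_0,C_1\subseteq\mathbb R^d$ and $t\in[0,1]$, write $C_t:=(1-t)C_0+tC_1$.

**Theorem 3.1.** *(i) If $\mu$ has a log-concave density that is continuous on $\mathbb R^d$, then there is $\beta=\beta(\mu)<1$ such that*

$$e^{\mu(C_t)/2}\ge(1-t)\,e^{\mu(C_0)/2}+t\,e^{\mu(C_1)/2},\qquad t\in[0,1],\tag{3.1}$$

*for all convex sets with $\mu(C_0),\mu(C_1)>\beta$. In particular, $\mu(C_t)\ge(1-t)\mu(C_0)+t\mu(C_1)$ for such sets.*

*(ii) If $\mu$ is $\kappa$-pinched, one can take $\beta=1-\frac1{400\sqrt\kappa}$ in every dimension.*

In the next two theorems, $\mu$ belongs to one of the following classes, with the indicated level $\alpha_0<1$.

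| Distribution of $\xi$ | $\alpha_0$ |
|---|---|
| nondegenerate Gaussian | $1/2$ |
| $\kappa$-pinched | $1-1/(800\sqrt\kappa)$ |
| continuous log-concave density | $(1+\beta(\mu))/2$ |

**Theorem 3.2.** *For every $m$, every $g$ that is convex in $\xi$, every even kernel and every bandwidth matrix,*

$$\bar P_H(x)\le\max\{P(x),\alpha_0\}\qquad\text{for all }x\in\mathscr X.$$

**Theorem 3.3.** *Let $\alpha\in(\alpha_0,1)$, and assume the following.*

- *(A1) All functions $g_j(x,\cdot)$ lie in one finite-dimensional vector space.*
- *(A2) There is $R>0$ with $F_x(R\mathbf 1)\ge(1+\alpha)/2$ for all $x\in\mathscr X$, where $\mathbf 1=(1,\dots,1)$.*
- *(A3) The bandwidth matrices $H_N(x)$, which may depend on the sample, satisfy $H_N(x)\succeq h_N^2I$, where $Nh_N^4/\log\log N\to\infty$.*

*Then, almost surely,*

$$\mathscr A_N\subseteq\mathscr A^\circ\subseteq\mathscr A_\infty\qquad\text{for all sufficiently large }N.$$

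*If, in addition, $H_N(x)\to0$ almost surely for each $x$, then $\inf_{\mathscr A_N}f\to\inf_{\mathscr A^\circ}f$ almost surely.*

One-dimensional examples show the limits of these results.

**Proposition 3.4.** *Let $d=m=1$, $g(x,\xi)=\xi-x$ and $f(x)=x$. Let $\mathscr X$ be a compact interval whose interior contains the $\alpha$-quantile $x^*$ of $\xi$. Use the Gaussian kernel with $H=h_N^2\to0$.*

*(i) Suppose that $Nh_N^4/\log\log N\to\infty$ and that one of the following holds:*

- *(a) $\xi$ has the $\kappa$-pinched density proportional to $e^{-y^2/2}$ for $y\le0$ and to $e^{-\kappa y^2/2}$ for $y\ge0$, and $\alpha<\sqrt\kappa/(1+\sqrt\kappa)$;*
- *(b) $-\xi$ is standard exponential, and $\alpha\in(0,1)$ is arbitrary.*

*Then, for large $N$, we have $\bar P_H(x^*)>P(x^*)$. Almost surely, the solution of $(\mathrm P_N)$ lies outside $\mathscr A_\infty$ for all large $N$.*

*(ii) If $\xi$ is standard normal and $Nh_N^4/\log\log N\to0$, then almost surely the solution of $(\mathrm P_N)$ lies outside $\mathscr A_\infty$ for infinitely many $N$.*

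The first two theorems say that smoothing errs on the safe side at high levels. By example (a), the smallest level $\alpha_0(\kappa)$ for which Theorem 3.2 holds for all $\kappa$-pinched distributions in all dimensions satisfies

$$\frac1{800\sqrt\kappa}\le1-\alpha_0(\kappa)\le\frac1{1+\sqrt\kappa}.$$

The same example, applied to half-lines, shows that the order in Theorem 3.1(ii) is optimal. With $\kappa=1$ it shows that the Gaussian level $1/2$ is exact.

Example (b) shows that continuity of the density cannot be omitted. Neither can convexity in $\xi$: if $\xi$ is standard normal with distribution function $\Phi$, then $\log\Phi(\xi)$ has the distribution in (b). Truncation is nevertheless possible. If $\mu$ is conditioned on a convex set $S$ with $\mu(S)>\alpha_0$, then Theorems 3.2 and 3.3 hold with $\alpha_0/\mu(S)$ in place of $\alpha_0$. To see this, apply Lemma 4.2 below to the sets $C_i\cap S$ at the level $\alpha\mu(S)$.

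The third theorem transfers the sign of the bias to the sample. Assumption (A1) covers constraints that are affine or convex quadratic in $\xi$, whatever the space $\mathscr V$. Assumption (A2) holds if $\sup_xg_j(x,y)<\infty$ for all $j$ and $y$. Assumption (A3) holds for the usual density estimation bandwidths of order $N^{-1/(m+4)}$.

Under the hypotheses of the second assertion, the optimal values converge to that of $(\mathrm P_\infty)$ *if and only if* $\inf_{\mathscr A^\circ}f=\inf_{\mathscr A_\infty}f$. In that case, solutions of $(\mathrm P_N)$ eventually form an admissible minimizing sequence for $(\mathrm P_\infty)$.

Some condition of this kind must also be added to [1, Theorem 3.2]. Take $\xi$ standard normal, $\alpha>1/2$, $g=\xi-x$, $f(x)=x$ and $\mathscr X=\{x^*\}\cup[x^*+1,\infty)$, where $x^*=\Phi^{-1}(\alpha)$. The Gaussian KDE with $h_N=N^{-1/5}$ converges uniformly almost surely. Yet Theorem 3.3 and its proof show that the solution of $(\mathrm P_N)$ is eventually $x^*+1$.

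## 4. Proof of the Main Results

**4.1. Auxiliary lemmas.** The first lemma is the core of the dimension-free bound. It uses the Föllmer process, following the stochastic approach to geometric inequalities of Borell [15], Lehec [16] and van Handel [17]. The order $1/\sqrt\kappa$ comes from stopping the conditional violation probability at a moving barrier.

**Lemma 4.1.** *Let $\psi:\mathbb R^d\to\mathbb R$ and $W:\mathbb R\times\mathbb R^d\to(0,\infty)$ be smooth, with bounded derivatives of every order at least two. Suppose that $0\preceq\nabla^2\psi\preceq(\kappa-1)I$ and that $\sqrt W$ is convex. Suppose also that $e^{-\psi}$ is the density of a probability measure $\mu$ with respect to the standard Gaussian measure. Put $\varphi(t):=\int e^{-W(t,y)}\,d\mu(y)$. Then*

$$1-\varphi(t)\le\frac1{400\sqrt\kappa}\quad\Longrightarrow\quad\varphi''(t)\le-\tfrac12\varphi'(t)^2.$$

*Proof of Lemma 4.1.* **Step 1: Heat flow.** Let $G$ be a standard Gaussian vector. For $r\in[0,1]$, define

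$$\psi_r(y):=-\log\mathbb E\,e^{-\psi(y+\sqrt{1-r}\,G)},\qquad U_r(t,y):=-\log\mathbb E\,e^{-(\psi+W(t,\cdot))(y+\sqrt{1-r}\,G)},$$

and put $W_r:=U_r-\psi_r\ge0$. These functions are smooth up to $r=1$, with $W_1=W$ and $\varphi(t)=e^{-W_0(t,0)}$. Below, $\nabla$ and $\Delta$ act on $y$.

By Prékopa's theorem, $\psi_r$ is convex and $U_r$ is jointly convex in $(t,y)$. Each of their Hessians is a weighted mean of the Hessian at $r=1$ minus a covariance matrix, so the Hessians are bounded. Moreover, $|y|^2/(2(1-r))-\psi_r(y)$ is convex, being the logarithm of a Laplace transform. Hence

$$0\preceq\nabla^2\psi_r\preceq\min\{\kappa,(1-r)^{-1}\}\,I.\tag{4.1}$$

Both $\psi_r$ and $U_r$ solve $(\partial_r+\frac12\Delta)\,\cdot=\frac12|\nabla\,\cdot|^2$. Put $\mathcal L:=\partial_r+\frac12\Delta-\langle\nabla\psi_r,\nabla\rangle$. For fixed $v\in\mathbb R^d$, put $\partial:=\partial_t+\langle v,\nabla\rangle$. Differentiating the two equations gives

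$$\begin{aligned}\mathcal Le^{-W_r}&=0,&\mathcal L\,\partial^2U_r&=\langle\nabla W_r,\nabla\partial^2U_r\rangle+|\nabla\partial U_r|^2,\\ \mathcal L\,\partial W_r&=\langle\nabla W_r,\nabla\partial U_r\rangle,\qquad&\mathcal L\,\partial^2\psi_r&=|\nabla\partial\psi_r|^2.\end{aligned}\tag{4.2}$$

**Step 2: Four martingales.** Fix $t$. Let $B$ be a Brownian motion with filtration $(\mathscr F_r)$, and solve

$$dY_r=-\nabla\psi_r(Y_r)\,dr+dB_r,\qquad Y_0=0.$$

From now on, all functions are evaluated at $(t,Y_r)$, and $\partial$ is taken with $v=v_r$. Here $v_r$ solves the linear equation

$$\dot v_r=-u_r,\qquad v_0=0,\qquad u_r:=\nabla\partial_tU_r+\nabla^2U_r\,v_r=\nabla\partial U_r.$$

Its coefficients are bounded, so $v$ and $u$ are bounded. Write $\Psi_r:=\nabla^2\psi_r(Y_r)$ and

$$p_r:=e^{-W_r},\quad b_r:=\partial W_r,\quad D_r:=\partial^2U_r,\quad S_r:=\langle\Psi_rv_r,v_r\rangle,\quad J_r:=\int_0^r|u_s|^2ds.$$

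The motion of $v_r$ contributes $-\langle\nabla W_r,u_r\rangle$, $-2|u_r|^2$ and $-2\langle\Psi_rv_r,u_r\rangle$ to the drifts of $b$, $D$ and $S$, respectively. By (4.2) and Itô's formula,

$$dp_r=-p_r\langle\nabla W_r,dB_r\rangle,\qquad db_r=\langle u_r-\Psi_rv_r,dB_r\rangle.\tag{4.3}$$

The drift of $D+J$ is $\langle\nabla W_r,\nabla\partial^2U_r\rangle$. In the product $p(D+J)$, it is cancelled by the covariation term. The drift of $S+J$ is $|u_r-\Psi_rv_r|^2$. Therefore

$$p,\qquad b,\qquad p\,(D+J),\qquad S+J-b^2$$

are martingales. They are true martingales because $p$, $D$, $S$, $J$ and the integrand of $b$ are bounded.

Initially, $p_0=\varphi$, $b_0=-\varphi'/\varphi$, $D_0=(-\log\varphi)''$ and $S_0=0$. At time one, $D_1=S_1+\partial^2W$. Convexity of $\sqrt W$ gives $(\partial W)^2\le2W\partial^2W$, and so

$$S_1\le D_1,\qquad b_1^2\le2W_1D_1.\tag{4.4}$$

**Step 3: The barrier.** Put $\varepsilon_r:=1-p_r$ and $\zeta:=\sqrt\kappa\,\varepsilon_0\le1/400$. Define

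$$\eta_r:=\tfrac12\min\{1,\kappa^{-1/2}(1-r)^{-3/4}\},\qquad\tau:=\inf\{r\mid\varepsilon_r\ge\eta_r\}\wedge1.$$

We have $\varepsilon_0<\eta_0$, and $\varepsilon_\tau=\eta_\tau$ on $\{\tau<1\}$. Since $p_\tau\ge1/2$, optional stopping gives

$$\mathbb E[D_\tau+J_\tau]\le2D_0.\tag{4.5}$$

With $r_*:=1-\kappa^{-2/3}$, we estimate $b_0=\mathbb Eb_\tau$ separately on the events

$$\Omega_1:=\{\tau<r_*\},\qquad\Omega_2:=\{r_*\le\tau<1\},\qquad\Omega_3:=\{\tau=1\}.$$

On $\Omega_3$, we have $W_1=-\log(1-\varepsilon_1)\le2\varepsilon_1$. By (4.4), (4.5) and the Cauchy–Schwarz inequality,

$$\mathbb E[|b_\tau|;\Omega_3]\le2\sqrt{2\varepsilon_0D_0}\le\sqrt{8\zeta D_0}.\tag{4.6}$$

**Step 4: Late stopping.** By (4.1), $\Psi_r\preceq2\kappa\eta_rI$. Thus $S_\tau\le2\kappa\varepsilon_\tau|v_\tau|^2$ on $\{\tau<1\}$. Since $\int_0^1\eta_r\,dr\le2/\sqrt\kappa$, the Cauchy–Schwarz inequality gives

$$|v_\tau|^2\le\frac2{\sqrt\kappa}\int_0^\tau\frac{|u_r|^2}{\eta_r}\,dr.$$

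The process $\varepsilon$ is a martingale, and $\varepsilon_r\le\eta_r$ for $r\le\tau$. Therefore

$$\mathbb E[S_\tau;\tau<1]\le4\sqrt\kappa\;\mathbb E\int_0^\tau\frac{\varepsilon_r|u_r|^2}{\eta_r}\,dr\le4\sqrt\kappa\,\mathbb EJ_\tau\le8\sqrt\kappa\,D_0.$$

The fourth martingale, together with (4.4) and (4.5), now yields

$$\mathbb Eb_\tau^2=b_0^2+\mathbb E[S_\tau+J_\tau]\le b_0^2+10\sqrt\kappa\,D_0.$$

On $\Omega_2$ we have $\varepsilon_\tau=1/2$, so $\mathbb P(\Omega_2)\le2\varepsilon_0$. Consequently,

$$\mathbb E[|b_\tau|;\Omega_2]\le\sqrt{2\zeta}\,|b_0|+\sqrt{20\zeta D_0}.\tag{4.7}$$

**Step 5: Early stopping.** On $\Omega_1$, we have

$$2\sqrt\kappa\,\varepsilon_\tau=(1-\tau)^{-3/4}\ge1,\tag{4.8}$$

so $\mathbb P(\Omega_1)\le2\zeta$. Put $Z_r:=\int_0^r\Psi_s\,dB_s$. By (4.3) and integration by parts,

$$b_\tau=b_0+\int_0^\tau\langle u_r,dB_r\rangle+\int_0^\tau\langle u_r,Z_\tau-Z_r\rangle\,dr.\tag{4.9}$$

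By (4.5), the first two terms contribute at most $2\zeta|b_0|+2\sqrt{\zeta D_0}$ to $\mathbb E[|b_\tau|;\Omega_1]$.

For the third term, fix $r<1$ and work on $\{r<\tau\}$. Write $\mathbb E_r$ for conditional expectation given $\mathscr F_r$. The martingale $M_s:=\langle u_r,Z_s-Z_r\rangle$, $s\ge r$, satisfies $d\langle M\rangle_s\le|u_r|^2(1-s)^{-2}ds$ by (4.1). Hence $\mathbb E_rM_s^2\le|u_r|^2/(1-s)$. Itô's formula then gives

$$\mathbb E_r\big[(1-\tau)^{9/4}M_\tau^4\big]\le6|u_r|^4\int_r^1(1-s)^{-3/4}ds=24|u_r|^4(1-r)^{1/4}.$$

By (4.8), $\mathbb E_r[(1-\tau)^{-3/4};\Omega_1]\le2\sqrt\kappa\,\varepsilon_r$. Hölder's inequality with exponents $4$ and $4/3$ shows that

$$\begin{aligned}\mathbb E_r[|M_\tau|;\Omega_1]&\le24^{1/4}|u_r|(1-r)^{1/16}(2\sqrt\kappa\,\varepsilon_r)^{3/4}\\&\le24^{1/4}|u_r|(1-r)^{-1/8}(2\sqrt\kappa\,\varepsilon_r)^{1/2}.\end{aligned}$$

The last step uses $2\sqrt\kappa\,\varepsilon_r\le(1-r)^{-3/4}$, which holds for $r<\tau$. Now take expectations, integrate over $r$, and apply the Cauchy–Schwarz inequality. The third term of (4.9) contributes at most

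$$24^{1/4}(\mathbb EJ_\tau)^{1/2}\Big(2\zeta\int_0^1(1-r)^{-1/4}dr\Big)^{1/2}\le5.12\sqrt{\zeta D_0}.$$

**Step 6: Conclusion.** Adding the contributions of the three events, we obtain

$$|b_0|\le\big(2\zeta+\sqrt{2\zeta}\big)|b_0|+15\sqrt{\zeta D_0}\le0.076\,|b_0|+0.75\sqrt{D_0}.$$

Hence $b_0^2\le\frac23D_0$. It follows that

$$\varphi''=\varphi\,(b_0^2-D_0)\le-\frac{\varphi'^2}{2\varphi}\le-\tfrac12\varphi'^2.\qquad\square$$

The second lemma turns concavity for large sets into a midpoint inequality in which the two sets may be small.

**Lemma 4.2.** *Let $\alpha<1$. Suppose that $\mu$ is nondegenerate Gaussian and $\alpha>1/2$, or that $\mu$ satisfies (3.1) above the level $\beta$ and $\alpha>(1+\beta)/2$. Then there is $\gamma>0$ such that all convex sets with $\mu(C_{1/2})\le\alpha$ and $\mu(C_1)\le\alpha$ satisfy*

$$\mu(C_0)+\mu(C_1)\le2\alpha-\gamma\,\big(\alpha-\mu(C_1)\big)^2.\tag{4.10}$$

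*Proof of Lemma 4.2.* Put $a:=\mu(C_0)-\alpha$ and $\delta:=\alpha-\mu(C_1)\in[0,1]$. We must show that $a\le\delta-\gamma\delta^2$.

Under (3.1), take $\gamma:=\min\{1/6,\,2\alpha-1-\beta\}$. The claim is clear if $a\le0$. If $\mu(C_1)\le\beta$, then $\delta\ge\alpha-\beta$, and

$$a\le1-\alpha\le\delta-(2\alpha-1-\beta)\le\delta-\gamma\delta^2.$$

In the remaining case, (3.1) gives $e^{a/2}+e^{-\delta/2}\le2$. Since $e^{a/2}\ge1+a/2$ and $e^{-\delta/2}\ge1-\delta/2+\delta^2/12$, we get $a\le\delta-\delta^2/6$.

In the Gaussian case, Ehrhard's inequality [9] states that $t\mapsto\Phi^{-1}(\mu(C_t))$ is concave. Write $\alpha=\Phi(w)$ with $w>0$, and $\mu(C_1)=\Phi(w-s)$ with $s\in[0,\infty]$. Then $\mu(C_0)\le\Phi(w+s)$, so

$$\delta-a\ge\int_0^s\Phi'(w-y)(1-e^{-2wy})\,dy,\qquad\delta=\int_0^s\Phi'(w-y)\,dy.$$

The first integral divided by the square of the second is positive and continuous on $(0,\infty)$. Its limits at $0$ and $\infty$ are $w/\Phi'(w)$ and $(2\alpha-1)/\alpha^2$, both positive. We take its infimum as $\gamma$. $\square$

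**Lemma 4.3.** *Let $\mu$ have a log-concave density and satisfy the conclusion of Lemma 4.2, and assume (A2). Then there is $c>0$ such that*

$$\bar P_H(x)\le\alpha-ch^2$$

*whenever $P(x)\le\alpha$, $0<h\le1$ and $H\succeq h^2I$.*

*Proof of Lemma 4.3.* By continuity and (A2), there is $\theta\ge0$ with $F_x(\theta\mathbf 1)=\alpha$. Put $F(z):=F_x(\theta\mathbf 1+z)\ge F_x(z)$. The concave function $\log F$ is finite near zero, so it has a supergradient $q$ there:

$$F(z)\le\alpha e^{\langle q,z\rangle}\qquad\text{for all }z.$$

Taking $z=R\mathbf 1$ shows that

$$|q|\ge\ell:=\frac1{R\sqrt m}\log\frac{1+\alpha}{2\alpha}>0.$$

Consider the two convex sets $\{y\mid g(x,y)\le\theta\mathbf 1\pm z\}$. By convexity of $g(x,\cdot)$, their Minkowski midpoint has measure at most $F(0)=\alpha$. One of the two sets has measure at most $\alpha e^{-|\langle q,z\rangle|}$. Thus (4.10) yields

$$F(z)+F(-z)\le2\alpha-\gamma\alpha^2\big(1-e^{-|\langle q,z\rangle|}\big)^2.$$

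Insert $z=H^{1/2}u$ and use (2.1). We have $|H^{1/2}q|\ge h\ell$, and $1-e^{-hs}\ge h(1-e^{-s})$ for $s\ge0$. The claim follows with

$$c:=\frac{\gamma\alpha^2}2\min_{|w|=1}\int\big(1-e^{-\ell|\langle w,u\rangle|}\big)^2K(u)\,du.$$

This minimum is positive, because the integral is positive and continuous in $w$. $\square$

**4.2. Proofs of the theorems.**

*Proof of Theorem 3.1.* (i) We flatten the top of the density and apply Prékopa's theorem jointly in the set and the height of the cut. The resulting integral is a sum of a function of the set and a function of the height. The argument is related to Debreu and Koopmans' work [18] on additively decomposed quasiconvex functions.

Write the density as $\rho=\rho_{\max}e^{-V}$ with $\min V=0$, and define

$$\rho_r:=\rho_{\max}e^{-\max\{V,r\}},\qquad T(r):=\int\rho_r\,dy=\rho_{\max}\int_r^\infty e^{-s}w(s)\,ds,$$

where $w(s)$ is the volume of $\{V\le s\}$. The function $w$ is positive and nondecreasing on $(0,\infty)$. Contracting the level sets towards a minimizer of $V$ shows that $w(s)/s^d$ is nonincreasing. Hence $w$ is locally Lipschitz, and $w'/w\le1/2$ almost everywhere on $[2d,\infty)$. On this interval,

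$$0<-T'\le T\le1,\qquad T''=-T'\,(1-w'/w)\ge\tfrac12|T'|\ge\tfrac12T'^2\quad\text{a.e.}$$

Thus $e^{-T/2}$ is concave on $[2d,\infty)$.

The set $L:=\{V\le2d+1\}$ is compact and convex. Since $\rho$ is continuous, it is bounded below by a positive constant on some neighbourhood of $L$ of fixed width. A convex set that omits a point of $L$ omits an open half-ball centred at that point. Its measure is therefore at most $1-\delta$, for some $\delta>0$ depending only on $\mu$. Put

$$a:=T(2d+1),\qquad\beta:=1-\min\{\delta,\,T(2d)-a\}.$$

Let $\mu(C_0),\mu(C_1)>\beta$. Both sets contain $L$, and hence so does every $C_t$. For $r\le2d+1$, the functions $\rho_r$ and $\rho$ agree outside $L$. Therefore

$$\int_{C_t}\rho_r\,dy=T(r)-1+\mu(C_t).$$

Choose $r_0,r_1\in[2d,2d+1]$ with $T(r_i)=a+1-\mu(C_i)$, and put $r_t:=(1-t)r_0+tr_1$. The function $\mathbb 1_{C_t}(y)\rho_{r_t}(y)$ is log-concave in $(t,y)$, and its integral in $y$ equals $a$ at $t=0$ and $t=1$. By Prékopa's theorem, the integral is at least $a$ in between. This means that

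$$\mu(C_t)\ge1+a-T(r_t),$$

with equality at both endpoints. Concavity of $e^{-T/2}$ now gives (3.1). The last assertion of (i) follows from convexity of the exponential function.

(ii) After a linear change of variables, we may assume $Q=I$. By inner approximation, we may also assume that $C_0$ and $C_1$ are compact. Then $\mu$ has a density $e^{-\psi}$ with respect to the standard Gaussian measure, where $\psi$ and $\frac{\kappa-1}2|y|^2-\psi$ are convex.

Mollify $\psi$ with an even, compactly supported mollifier of width $\delta$, and renormalize. This preserves both convexity conditions, makes all derivatives of order at least two bounded, and changes $\psi$ uniformly by $o(1)$ as $\delta\to0$.

The set $\mathcal C:=\{(t,y)\mid t\in[0,1],\ y\in C_t\}$ is compact and convex. With a mollifier $\chi_\delta$ on $\mathbb R^{1+d}$, put

$$W:=k\,\big(\operatorname{dist}(\cdot,\mathcal C)^2*\chi_\delta\big)+\delta.$$

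The squared distance has a Lipschitz gradient, so the derivatives of $W$ of order at least two are bounded. By Minkowski's inequality, $\sqrt W$ is convex. Hence Lemma 4.1 applies.

As $\delta\to0$ and then $k\to\infty$, we have $\varphi(t)\to\mu(C_t)$ for each $t\in[0,1]$. So eventually $\varphi(0),\varphi(1)>\beta$, and then $\varphi>\beta$ on $[0,1]$ by log-concavity. By Lemma 4.1, $e^{\varphi/2}$ is concave on $[0,1]$. Passing to the limit proves (3.1). $\square$

*Proof of Theorem 3.2.* There is nothing to prove if $P(x)=1$. Otherwise, take any $\alpha$ with $\max\{P(x),\alpha_0\}<\alpha<1$. By Theorem 3.1, or directly in the Gaussian case, Lemma 4.2 applies at this level.

The Minkowski midpoint of the sets $\{y\mid g(x,y)\le\pm z\}$ has measure at most $P(x)<\alpha$. By log-concavity, at least one of the two sets has measure at most $\alpha$. Hence (4.10) gives $F_x(z)+F_x(-z)\le2\alpha$ for all $z$, and (2.1) gives $\bar P_H(x)\le\alpha$. Now let $\alpha$ decrease to $\max\{P(x),\alpha_0\}$. $\square$

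*Proof of Theorem 3.3.* By (A1), the sets $\{y\mid g(x,y)\le z\}$ are intersections of $m$ sublevel sets of functions from a finite-dimensional space. The class of all such intersections is a Vapnik–Chervonenkis class with a Borel parametrization by a Euclidean space. For such a class, the law of the iterated logarithm of Kuelbs and Dudley [19] gives

$$\Delta_N=O\big(\sqrt{\log\log N/N}\big)\quad\text{almost surely}.\tag{4.11}$$

We may replace $h_N$ by $\min\{h_N,1\}$. By (A3), almost surely $\Delta_N<ch_N^2$ for all large $N$, where $c$ is the constant of Lemma 4.3. For these $N$, and simultaneously for all $x\in\mathscr X$ with $P(x)\le\alpha$, inequality (2.2) gives

$$P_N(x)\le\alpha-ch_N^2+\Delta_N<\alpha.$$

Thus $\mathscr A_N\subseteq\mathscr A^\circ$, and in particular $\inf_{\mathscr A_N}f\ge\inf_{\mathscr A^\circ}f$.

Now suppose that $H_N(x)\to0$. Continuity of $F_x$, (2.2) and (4.11) give $P_N(x)\to P(x)$ almost surely. So every fixed $x\in\mathscr A^\circ$ belongs to $\mathscr A_N$ for all large $N$. Applying this to a minimizing sequence for $f$ in $\mathscr A^\circ$ proves the second assertion. If $\mathscr A^\circ$ is empty, both infima are eventually $+\infty$. $\square$

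*Proof of Proposition 3.4.* Let $F$ and $F_N$ be the true and the empirical distribution function of $\xi$. If $P_N(x^*)>\alpha$, then by continuity the solution of $(\mathrm P_N)$ is smaller than $x^*$, and hence inadmissible. In all the examples, $F$ is smooth near $x^*$, so

$$\bar P_H(x^*)=\alpha+\tfrac12F''(x^*)h_N^2+o(h_N^2).$$

(i) In case (a), the density increases strictly on $(-\infty,0)$, and this half-line has probability $\sqrt\kappa/(1+\sqrt\kappa)$. Thus $F''(x^*)>0$. In case (b), $F''(x^*)=\alpha>0$. By (4.11), $\Delta_N=o(h_N^2)$ almost surely, so $P_N(x^*)>\alpha$ for all large $N$.

(ii) Put $a_N:=\sqrt{2\log\log N/N}$. By Finkelstein's theorem [20], almost surely a subsequence of $(F_N-F)/a_N$ converges uniformly to a bounded continuous function $\chi$ with $\chi(x^*)>0$. Since $h_N^2=o(a_N)$, we have $(P_N(x^*)-\alpha)/a_N\to\chi(x^*)$ along this subsequence. $\square$

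## 5. Conclusions

For continuous log-concave densities and constraints that are convex in the uncertainty, the unmodified KDE method with an even kernel is conservative in the mean at all sufficiently high levels. Under (A1)–(A3), which allow the usual bandwidths, its solutions are eventually admissible almost surely. The reason is a concavity inequality for large convex sets. For $\kappa$-pinched distributions, the range of safe levels has length of exact order $1/\sqrt\kappa$, independently of the dimension and of the number of constraints.

The constant $400$ has not been optimized and is too large to be useful at everyday probability levels. The exact level is determined here only in the Gaussian case. We conjecture that $\kappa$-pinched measures are concave on convex sets of measure at least $\sqrt\kappa/(1+\sqrt\kappa)$, so that the example in Proposition 3.4(i)(a) is extremal.

## References

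[1] M. Schuster, On the convergence of optimization problems with kernel density estimated probabilistic constraints, Appl. Set-Valued Anal. Optim. 7 (2025), 209–221.

[2] M. Schuster, E. Strauch, M. Gugat, J. Lang, Probabilistic constrained optimization on flow networks, Optim. Eng. 23 (2022), 1–50.

[3] J. Luedtke, S. Ahmed, A sample approximation approach for optimization with probabilistic constraints, SIAM J. Optim. 19 (2008), 674–699.

[4] A. Nemirovski, A. Shapiro, Convex approximations of chance constrained programs, SIAM J. Optim. 17 (2006), 969–996.

[5] R.E. Keil, A.T. Miller, M. Kumar, A.V. Rao, Method for chance constrained optimal control using biased kernel density estimators, arXiv:2003.08010.

[6] A. Peña-Ordieres, J.R. Luedtke, A. Wächter, Solving chance-constrained problems via a smooth sample-based nonlinear approximation, SIAM J. Optim. 30 (2020), 2221–2250.

[7] A. Azzalini, A note on the estimation of a distribution function and quantiles by a kernel method, Biometrika 68 (1981), 326–328.

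[8] A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973), 335–343.

[9] A. Ehrhard, Symétrisation dans l'espace de Gauss, Math. Scand. 53 (1983), 281–301.

[10] A. Prékopa, On the concavity of multivariate probability distribution functions, Oper. Res. Lett. 29 (2001), 1–4.

[11] G.V. Livshyts, On a conjectural symmetric version of Ehrhard's inequality, arXiv:2103.11433.

[12] P. Ivanisvili, Boundary value problem and the Ehrhard inequality, arXiv:1605.04840.

[13] S. Armeniakos, A.V. Kolesnikov, J. Ulivelli, A centroaffine perspective on improved Brascamp–Lieb and dimensional Brunn–Minkowski inequalities, arXiv:2611.08283.

[14] Y. Laguel, W. van Ackooij, J. Malick, G. Ramalho, On the convexity of level-sets of probability functions, arXiv:2102.04052.

[15] C. Borell, Diffusion equations and geometric inequalities, Potential Anal. 12 (2000), 49–71.

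[16] J. Lehec, Representation formula for the entropy and functional inequalities, Ann. Inst. Henri Poincaré Probab. Stat. 49 (2013), 885–899.

[17] R. van Handel, The Borell–Ehrhard game, Probab. Theory Related Fields 170 (2018), 555–585.

[18] G. Debreu, T.C. Koopmans, Additively decomposed quasiconvex functions, Math. Program. 24 (1982), 1–38.

[19] J. Kuelbs, R.M. Dudley, Log log laws for empirical measures, Ann. Probab. 8 (1980), 405–418.

[20] H. Finkelstein, The law of the iterated logarithm for empirical distributions, Ann. Math. Statist. 42 (1971), 607–615.
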